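\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ps}{p_{\mathrm{SORM}}}
\newcommand{\pf}{p_{\mathrm{FORM}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}

\title{SORM and GeoIS for rough rare events\\ under a typical Gaussian mean}
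\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the second-order reliability method (SORM) and for geometry-informed importance sampling (GeoIS) assume a smooth event boundary and global control of the event. We ask what survives without these assumptions when the Gaussian mean is typical. The inverse curvature matrix used by both methods is the Jacobian of the instanton with respect to the mean, and this Jacobian exists almost everywhere for every closed event. Under a weak interior condition, met by all Lipschitz domains, we prove that in fixed dimension SORM gives the limiting prefactor of the probability for almost every mean. Where this prefactor is nonzero, the localized relative mean-squared error of GeoIS has the same limit as for a smooth boundary. We also prove bounds valid for every dimension $d$ and Gaussian precision $\la$. For any closed event, the no-return assumption holds with high probability, and with an explicit constant, after a Gaussian perturbation of the mean. For any convex epigraph at height at least $L$ above a hyperplane of means, with the instanton drawn from a Gaussian of variance $\sigma^2$ per coordinate, we show that $\E(p/\ps)^2\le\exp\{d/(4\la\sigma^2)+1/(\la L^2)\}$. No derivative of the boundary enters this bound, and no higher moment obeys such a bound. For convex $C^3$ boundaries we obtain a two-sided estimate. In a lognormal portfolio example with random drifts, it shows that SORM is accurate in mean square as soon as $d\ll\la$.
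\end{abstract}

\section{Introduction}
Structural failures, large financial losses and extreme responses of physical systems are often modeled by a Gaussian vector landing in a set far from its mean. We study probabilities of this form, $p=\pi(D)$, where $\pi=\N(m,\la^{-1}I_{d+1})$, the event $D\subset\R^{d+1}$ is closed, and $m\notin D$.

The usual analysis starts from the \emph{instanton} $u^*$, the point of $D$ nearest to $m$. Let $\ell=\|u^*-m\|$. Suppose the instanton is unique and nondegenerate and the boundary is smooth near it. Then Breitung's formula~\cite{Breitung} states that
\begin{equation}\label{sorm}
p=\ps\,(1+o(1)),\qquad \ps=\frac{\pf}{\sqrt{\det H}},\qquad \pf=\frac{e^{-\la\ell^2/2}}{\ell\sqrt{2\pi\la}},
\end{equation}
as $\la\to\infty$. Here $H$ is the identity plus $\ell$ times the boundary Hessian at $u^*$.

Wang, Katsevich and Tong~\cite{WKT} build the importance sampler GeoIS from the same data. It draws a Gaussian vector tangent to the boundary, lifts it to the osculating paraboloid, and takes an exponential step upward with probability $w$ and downward otherwise. After localization, the relative mean-squared error (MSE) from $N$ draws is $(w^{-1}-1)/N$ plus explicit corrections. This guarantee assumes a $C^4$ boundary, a unique nondegenerate instanton, and two global conditions, called one-sidedness and no return, which cannot be read off from the instanton.

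\paragraph{Typical means.}
Each of these assumptions concerns the pair $(D,m)$. This suggests the following question.
\begin{quote}
\emph{Which of the assumptions behind SORM and GeoIS really restrict the event, and which only exclude unlucky positions of the mean?}
\end{quote}
We fix the event and let the mean vary, in the spirit of smoothed analysis~\cite{ST}. The starting point is that $H^{-1}$ is the tangential Jacobian of the map $m\mapsto u^*$. This description does not refer to derivatives of the boundary. It also identifies the square of the SORM prefactor as a change-of-variables factor between means and instantons.

\paragraph{Prior work in our setting.}
Katsevich and Katsevich~\cite{KK} quantify~\eqref{sorm} in high dimension. Under uniform bounds on boundary derivatives, they find a relative error of order $d^2/\la$ and show that this order is attained. Li, Reimann, Schorlepp and Stadler~\cite{LRSS} derive essentially the GeoIS proposal independently and analyze it for smooth boundaries in fixed dimension. These works and~\cite{WKT} treat one prescribed mean, for which smoothness cannot simply be dropped.

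\paragraph{Related work in geometry and analysis.}
The nearest-point map of a closed set is differentiable almost everywhere, as shown by Asplund~\cite{Asplund}. The resulting generalized curvatures are developed in~\cite{HLW,MS}. For convex bodies, volume asymptotics without smoothness go back at least to the floating body theorem of Sch\"utt and Werner~\cite{SW}. For convex events, \eqref{sorm} at almost every boundary point follows readily from Alexandrov's theorem, so our almost-everywhere result is of interest mainly for nonconvex events.

Our non-asymptotic proofs adapt three known arguments. The first is the measure estimate for contact sets, as in~\cite{McCann,Savin}. The second is the integral maximum principle for the heat equation~\cite{Aronson,Grigoryan}, which we derive by the Phragm\'en--Lindel\"of method of~\cite{CS}. The third is the Fisher information bound for entropic optimal transport~\cite{CRLVP,CT}. We are not aware of earlier uses of these tools to bound the error of SORM or GeoIS.

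\paragraph{Our theoretical guarantees.}
We prove four results.
\begin{enumerate}
\item \emph{No return is a property of the mean.} For any closed event and a Gaussian random mean, uniqueness, nondegeneracy and no return hold with high probability. The guaranteed constants deteriorate at most linearly in $d$ (Proposition~\ref{prop:stable}).
\item \emph{So is smoothness.} Suppose $D$ satisfies a weak interior condition and $d$ is fixed. For almost every mean, $p/\pf$ converges to the SORM prefactor computed from the instanton Jacobian. If that prefactor is nonzero, the localized relative MSE of GeoIS is $(w^{-1}-1+o(1))/N$, up to an exponentially small term (Proposition~\ref{prop:ae}).
\item \emph{SORM is conservative in mean square.} Let $D$ be any convex epigraph at height at least $L$ above a hyperplane of means. If the projection of the instanton on that hyperplane has law $\N(x_0,\sigma^2I_d)$, then for all $d$ and $\la$,
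\begin{equation}\label{intro-ms}
\E\,(p/\ps)^2\le\exp\Bigl\{\frac{d}{4\la\sigma^2}+\frac1{\la L^2}\Bigr\}.
\end{equation}
A version for nonconvex events is included (Proposition~\ref{prop:ms}).
\item \emph{A two-sided bound.} If in addition the boundary is $C^3$, then $\E(p/\ps-1)^2$ is controlled by the exponent in~\eqref{intro-ms} and the mean-square gradient of a scalar curvature quantity, divided by $\la$ (Proposition~\ref{prop:two}).
\end{enumerate}

\subsection{Theoretical significance}
The second result covers boundaries that have no second-order expansion at the instanton. We give an example in which this happens for a set of means of positive measure. Of the geometric assumptions in~\cite{WKT}, only a weak form of the strip condition has to be kept, together with the absence of a corner at the instanton. The interior condition cannot be omitted.

The third result has no analogue for a prescribed mean, where $p/\ps$ can be arbitrarily large even for convex events in the plane. It says that the cases in which SORM underestimates $p$ are compensated elsewhere on the same boundary. The compensation is exact to leading order, whatever the dimension and however irregular the curvature.

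\paragraph{The challenge of hidden mass.}
A lower bound on $p$ is local, since it only requires exhibiting mass near the instanton. An upper bound must exclude mass everywhere else. This is why earlier analyses need exponential moments of Taylor remainders, together with global assumptions.

\paragraph{Our analysis.}
We obtain upper bounds without expanding the boundary. In the asymptotic result they come from convex duality, applied to the squared distance to $D$. In the non-asymptotic result we continue $\la$ to the complex half-plane. For imaginary $\la$ the map from the boundary to the probabilities is a Fourier transform, and Plancherel's theorem gives an identity. For real $\la$ the identity becomes an inequality whose right side is exactly what SORM predicts.

\subsection*{Organization}
Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} gives examples and shows what cannot be improved. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs, and Section~\ref{sec:end} concludes. The appendices verify the interior condition and give the calculations for the examples.

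\subsection*{Notation}
A measure and its Lebesgue density share one symbol. We write $\bar\Phi$ for the standard Gaussian tail function and $\mathcal H^d$ for Hausdorff measure. Unless stated otherwise, ``almost every'' refers to Lebesgue measure.

\section{Main results}\label{sec:main}
\subsection{Set-up}
Let $D\subset\R^{d+1}$ be closed and nonempty, with $d\ge1$, and let $\ell(m)=\operatorname{dist}(m,D)$. Any point of $D$ at this distance from $m$ is an instanton of $m$. The function
\begin{equation}\label{Psi}
\Psi(m)=\sup_{u\in D}\Bigl(m\cdot u-\tfrac12\|u\|^2\Bigr)=\tfrac12\|m\|^2-\tfrac12\ell(m)^2
\end{equation}
is finite and convex, and every instanton of $m$ is a subgradient of $\Psi$ at $m$.

\begin{definition}[Regular points]
A point $a$ is \emph{regular} for a convex function $f:\R^k\to\R$ if
\[
f(a+y)=f(a)+\nabla f(a)\cdot y+\tfrac12y^\top\nabla^2f(a)y+o(\|y\|^2)
\]
for some vector $\nabla f(a)$ and symmetric matrix $\nabla^2f(a)$. A mean $m\notin D$ is regular if it is regular for $\Psi$.
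\end{definition}

By Alexandrov's theorem~\cite[Theorem 14.25]{Villani}, almost every point is regular. At a regular point $a$, every subgradient of $f$ at $a+y$ equals $\nabla f(a)+\nabla^2f(a)y+o(\|y\|)$. A regular mean therefore has the unique instanton $u^*=\nabla\Psi(m)$, and $J=\nabla^2\Psi(m)\succeq0$ is the Jacobian of the instanton.

Put $n=(u^*-m)/\ell$, and let the columns of $Q\in\R^{(d+1)\times d}$ be an orthonormal basis of $n^\perp$. Moving $m$ toward $u^*$ does not change the instanton, so $Jn=0$. Hence
\begin{equation}\label{A}
J=QAQ^\top,\qquad A:=Q^\top JQ\succeq0.
\end{equation}
In the smooth setting of~\eqref{sorm}, the implicit function theorem gives $A=H^{-1}$. In general we \emph{define}
\[
\ps=\pf\sqrt{\det A},\qquad H=A^{-1}\quad\text{when }\det A>0.
\]

\subsection{GeoIS at a regular mean}\label{sec:geois}
Suppose $\det A>0$. We recall the estimator of~\cite{WKT} in unscaled coordinates. Write
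\[
u=u^*+Qv+sn,\qquad \hat\phi(v)=\frac{v^\top(H-I_d)v}{2\ell},\qquad y=s-\hat\phi(v),
\]
and let $\varrho$ be the density of $\N(0,(\la H)^{-1})$. Expanding $\|u-m\|^2$ gives
\begin{equation}\label{factor}
\pi(u)=\ps\;\varrho(v)\,\la\ell e^{-\la\ell y}\,e^{-\la s^2/2}.
\end{equation}
Draw $v\sim\varrho$ and, independently, $Y\sim\mathrm{Exp}(\la\ell)$. The upper component $\hat\pi_+$ sets $y=Y$ and is chosen with probability $w\in(0,1)$. The lower component $\hat\pi_-$ sets $y=-Y$. From $N$ independent draws, GeoIS returns $\hat p_N=\ps N^{-1}\sum_iW_i$, where
\[
W=\1_D(u)\,e^{-\la s^2/2}\times\begin{cases}1/w&\text{for an upper draw},\\ e^{2\la\ell Y}/(1-w)&\text{for a lower draw}.\end{cases}
\]
The two components contribute the two terms of
\begin{equation}\label{alphabeta}
R:=\frac p\ps=\alpha+\beta,\qquad \alpha=\E_{\hat\pi_+}\bigl[\1_De^{-\la s^2/2}\bigr]\le1,\qquad \beta=\frac{\pi(D\cap\{y<0\})}{\ps}.
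\end{equation}

Given $\kappa>0$, the localized estimator $\hat p_\loc$ sets to zero the weights of lower draws with $\|u-u^*\|>\kappa$. The localization in~\cite{WKT} is only tangential. We also localize in the normal direction, because we do not assume one-sidedness.

\subsection{Assumptions and guarantees for a typical mean}
We begin with the global conditions.

\begin{definition}[Stable means]
Let $0<\theta\le1$. A point $m$ is \emph{$\theta$-stable} if it has an instanton $u^*$ with
\begin{equation}\label{stable}
\|u-m\|^2\ge\ell(m)^2+\theta\|u-u^*\|^2\qquad\text{for all }u\in D.
\end{equation}
\end{definition}

A $\theta$-stable mean has a unique instanton. If the boundary is smooth there, \eqref{stable} gives $H\succeq\theta I_d$. It also gives the no-return condition of~\cite[Assumption 2]{WKT} for every radius $r_1$, with $\gamma=\theta r_1^2/\|H\|$. If $D$ is convex, every mean is $1$-stable.

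\begin{proposition}\label{prop:stable}
Let $D$ be any nonempty closed set, let $m\sim\N(m_0,\sigma^2I_{d+1})$, and let $0<\theta<1$. Then
\[
\Pp(m\text{ is not }\theta\text{-stable})\le\theta\Bigl(3(d+1)+2\sqrt{d+1}\,\frac{\ell(m_0)}\sigma\Bigr).
\]
\end{proposition}

Linear growth in $d$ is unavoidable. For $D=\mathbb Z^{d+1}$, the probability of stability tends to $(1-\theta)^{d+1}$ as $\sigma\to\infty$.

The next result needs one assumption on the event.

\begin{assumption}[Inward segments]\label{ass:seg}
There are a countable set $\mathcal E$ of unit vectors and a set $Z$ with $\mathcal H^d(Z)=0$ such that the following holds. Whenever $u^*\notin Z$ is an instanton of some $m\notin D$, there are $e\in\mathcal E$ and $\delta>0$ with $e\cdot(u^*-m)>0$ and $u^*+[0,\delta]e\subseteq D$.
\end{assumption}

No uniformity in $\delta$ is required. Appendix~\ref{app:verify} verifies the assumption for closures of Lipschitz domains, convex sets with nonempty interior, and closed sets that are increasing in each coordinate. It also holds for $\{F\ge z\}$, for every locally Lipschitz $F$ and almost every threshold $z$.

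\begin{proposition}\label{prop:ae}
Fix $d$, a closed event $D$ satisfying Assumption~\ref{ass:seg}, and $w\in(0,1)$. Almost every $m\notin D$ is regular and satisfies
\begin{equation}\label{ae-sorm}
\lim_{\la\to\infty}\frac p\pf=\sqrt{\det A}.
\end{equation}
For every such $m$ with $\det A>0$, the total variation distance between $\hat\pi_+$ and $\pi(\,\cdot\mid D)$ tends to zero. Moreover, there are $\kappa,c>0$, depending on $D$ and $m$, such that for all large $\la$ and all $N$,
\begin{align}
\Pp(\hat p_N=\hat p_\loc)&\ge1-Ne^{-c\la},\label{ae-loc}\\
\E\Bigl[\Bigl(\frac{\hat p_\loc}p-1\Bigr)^2\Bigr]&=\frac{w^{-1}-1+o(1)}N+O(e^{-c\la}).\label{ae-mse}
\end{align}
The $o$ and $O$ terms are uniform in $N$.
\end{proposition}

\paragraph{Interpretation.}
For almost every mean there are two possibilities. If $\det A>0$, then SORM and GeoIS behave asymptotically as they do for a smooth boundary. If $\det A=0$, then $p=o(\pf)$ and GeoIS is not defined. The second case does occur, for instance when the instanton is a vertex of a polytope.

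It is excluded whenever $D$ contains a ball with $u^*$ on its boundary. Indeed, if the ball has radius $r$, then $\Psi$ dominates the function~\eqref{Psi} of the ball, with equality at $m$. Hence $A\succeq\frac r{r+\ell}I_d$.

\begin{remark}[Computing $H$]
Finite differences of the instanton in $d$ tangential directions converge to $A$. The GeoIS conclusions remain true if $H$ is replaced by symmetric matrices $H_\la\to H$, at any rate. The proof uses $H$ only through~\eqref{ae-sorm} and~\eqref{cap}, and both persist under this replacement for large $\la$.
\end{remark}

\subsection{Guarantees in every dimension}\label{sec:nonasymp}
We now let the mean move in a hyperplane.

\begin{assumption}[A hyperplane of means]\label{ass:plane}
In coordinates $u=(x,t)\in\R^d\times\R$, the nonempty closed event $D$ lies in $\{t\ge L\}$ for some $L>0$. The means are the points $m=(a,0)$, $a\in\R^d$.
\end{assumption}

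Let $h(x)=\min\{t:(x,t)\in D\}\in[L,\infty]$ be the lower envelope of $D$, and let $\psi(a)=\Psi(a,0)$. Let $G$ be the set of regular points of $\psi$ at which $K=\nabla^2\psi$ is invertible. For $a\in G$ the instanton is unique and equals $(x^*,h^*)$, where $x^*=\nabla\psi(a)$ and $h^*=h(x^*)$.

Let $\iota x=(x,0)$. The matrix $Q^\top\iota$ has determinant $\pm h^*/\ell$. We define $H$ on $G$ by $K=(Q^\top\iota)^\top H^{-1}(Q^\top\iota)$, which agrees with~\eqref{A} whenever $(a,0)$ is a regular mean. Then
\begin{equation}\label{sormK}
\ps=\frac{e^{-\la\ell^2/2}\sqrt{\det K}}{h^*\sqrt{2\pi\la}}\qquad(a\in G),
\end{equation}
and we set $\ps=0$ outside $G$.

Let $G_\theta$ be the set of $a\in G$ for which $(a,0)$ is $\theta$-stable, and put $\Gamma_\theta=x^*(G_\theta)$. The map $x^*$ is injective on $G$. We may therefore regard $R$, $\alpha$ and $\beta$ from~\eqref{alphabeta} as functions of $x^*\in\Gamma_\theta$. Below, $x^*$ is random with law $\N(x_0,\sigma^2I_d)$. In geometric terms, we pick a random point of the lower boundary and place the mean where its normal line meets the hyperplane.

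\begin{proposition}\label{prop:ms}
Under Assumption~\ref{ass:plane}, the following hold for all $d\ge1$ and $\la>0$.
\begin{enumerate}
\item[(i)] If $D$ is convex with nonempty interior, then $\Gamma_1$ has full measure in $\{h<\infty\}$, and
\begin{equation}\label{global}
\int_{\R^d}p^2e^{\la\ell^2}\,da\le\int_{\R^d}\ps^2\,e^{\la\ell^2}\,da.
\end{equation}
\item[(ii)] For any $D$ and $0<\theta\le1$, if $x^*\sim\N(x_0,\sigma^2I_d)$, then
\begin{equation}\label{M}
\E\bigl[R^2\,\1_{\Gamma_\theta}(x^*)\bigr]\le M:=\Bigl(1+\frac1{2\theta\la\sigma^2}\Bigr)^{d/2}e^{1/(\theta\la L^2)}.
\end{equation}
\end{enumerate}
\end{proposition}

For the epigraph of a finite convex function we may take $\theta=1$ and omit the indicator, which gives~\eqref{intro-ms}. The next statement translates the bound into the quantities seen by GeoIS.

\begin{corollary}\label{cor:geois}
In Proposition~\ref{prop:ms}(ii), suppose that $\Gamma_\theta$ has full measure in $\R^d$, and put $\delta=\sqrt M-\E\alpha$. Then
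\[
\E\beta\le\delta,\qquad \E(R-1)^2\le(\sqrt M-1)^2+2\delta,\qquad \E\,\frac{|\hat p_N-p|}{\ps}\le\sqrt{\frac{w^{-1}-1+\delta}N}+2\delta.
\]
The last expectation is over both $x^*$ and the GeoIS draws.
\end{corollary}

\paragraph{Role of the lower component.}
The lower component exists to capture the mass $\beta$ beneath the paraboloid. By the corollary, this mass is on average at most $\sqrt M-1$ plus the deficit $1-\alpha$ of the \emph{upper} component. That deficit is local, since
\[
1-\alpha\le\hat\pi_+(D^c)+\tfrac\la2\E_{\hat\pi_+}s^2.
\]
The corollary needs no localization. Its term $2\delta$ does not decrease with $N$, however, so it does not replace the bound of~\cite{WKT} when SORM is inaccurate.

With one more derivative we can bound the SORM error explicitly.

\begin{proposition}\label{prop:two}
Let $D$ be the epigraph of a convex $C^3$ function $h:\R^d\to[L,\infty)$, where $L>0$, and let $x^*\sim\N(x_0,\sigma^2I_d)$. Put $U=h^2/2$ and
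\[
\Delta_\tau=\det(I_d+\tau\nabla^2U),\qquad \mathcal J=\int_0^1\E\|\nabla\log\Delta_\tau(x^*)\|^2\,d\tau,\qquad \epsilon=\frac1\la\Bigl(\frac d{\sigma^2}+\frac1{L^2}+\mathcal J\Bigr).
\]
Then $\E R\ge e^{-\epsilon}$. If $\epsilon\le1$, then $\E(p/\ps-1)^2\le4\epsilon$.
\end{proposition}

\paragraph{Comparison to bounds for a prescribed mean.}
We have $\mathcal J\le\frac13d^2\,\E\|\nabla^3U(x^*)\|^2$, where the norm is the operator norm. This recovers the condition $d^2\ll\la$ of~\cite{KK,WKT}, with an average in place of a supremum and with no fourth derivative. Since $\mathcal J$ involves only one contraction of $\nabla^3U$, it can be much smaller. On the other hand, our root-mean-square error is of order $\la^{-1/2}$, whereas~\cite{KK} obtains order $\la^{-1}$ for smoother boundaries.

\section{Theory in examples}\label{sec:examples}
\subsection{Rough boundaries}
\paragraph{A boundary with no curvature at the instanton.}
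Let $d=1$ and
\[
C=\R\setminus\bigcup_{k\ge2}\bigcup_{j\in\mathbb Z}\bigl(j2^{-k},\,j2^{-k}+4^{-k}\bigr),\qquad \phi=\operatorname{dist}(\,\cdot\,,C),\qquad D=\{t\ge\phi(x)\}.
\]
The set $C$ has positive measure. Within distance $2^{-k}$ of any $a\in C$ there is a point where $\phi\ge4^{-k}/2$. Thus $\phi$ has no second-order expansion at any density point of $C$.

The mean $(a,-\ell)$ with $a\in C$ and $\ell>0$ has instanton $(a,0)$. On this set of means, $\Psi$ agrees with the function~\eqref{Psi} of the half-plane $\{t\ge0\}$, so $A=1$ almost everywhere on it. By Proposition~\ref{prop:ae}, $p\sim\pf$ for almost all of these means, and GeoIS with a flat paraboloid satisfies~\eqref{ae-mse}.

\paragraph{Events with a tolerance.}
Let $D$ consist of all points within distance $r>0$ of an arbitrary nonempty set. Every point of $D$ lies in a ball of radius $r$ contained in $D$. So Assumption~\ref{ass:seg} holds and $\det A>0$ at every regular mean. Both~\eqref{sorm} and~\eqref{ae-mse} then hold for almost every $m\notin D$.

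\paragraph{Assumption~\ref{ass:seg} cannot be omitted.}
Let $D=\R^d\times T$ with $T=\{0\}\cup\bigcup_{j\ge0}[4^{-j},2\cdot4^{-j}]$. Every mean $(a,-\ell)$ with $\ell>0$ has $A=I_d$. For large $\la$, choose $j\ge1$ with $\xi=\la\ell4^{-j}\in[1/4,1]$. Since $T$ misses the interval $(2\cdot4^{-j},4\cdot4^{-j})$, we get
\[
p/\pf\le1-(e^{-2\xi}-e^{-4\xi})<0.9.
\]

\subsection{Portfolio example}
Consider the loss event of~\cite[Section 4.3]{WKT},
\[
D=\Bigl\{u\in\R^{d+1}:\frac1{d+1}\sum_{i=1}^{d+1}e^{u_i}\le z\Bigr\},\qquad0<z<1.
\]
We allow the assets to have different drifts, by letting the mean range over the hyperplane $\{\sum_im_i=0\}$. The following is proved in Appendix~\ref{app:portfolio}.

\begin{proposition}\label{prop:portfolio}
Let the projection of the instanton on this hyperplane have law $\N(0,\sigma^2I_d)$. There is a constant $C$, depending only on $z$ and $\sigma$, such that $\E(p/\ps-1)^2\le Cd/\la$ whenever $\la\ge Cd$.
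\end{proposition}

The correction terms in~\cite[Proposition 4.3]{WKT} concern the single mean $m=0$, and they are small only when $d^2\ll\la$. For typical drifts, Proposition~\ref{prop:portfolio} gives accuracy throughout the range $d\ll\la$.

\subsection{Sharpness of the mean-square bound}
The following is proved in Appendix~\ref{app:sharp}. Both suprema are over epigraphs of finite convex functions $h\ge\sigma$, with $x^*\sim\N(0,\sigma^2I_d)$.

\begin{proposition}\label{prop:sharp}
(i) For $d=1$, any $\la,\sigma>0$ and any $q>2$, we have $\sup\E R^q=\infty$.

(ii) There are absolute constants $c,C>0$ such that $\sup\E R^2\ge\exp\{cd/(\la\sigma^2)\}$ for all $d$, whenever $\la\sigma^2\ge C$.
\end{proposition}

The construction for (i) also shows that the convergence in~\eqref{ae-sorm} has no rate that is uniform over convex events.

\section{Proof of Propositions~\ref{prop:stable} and~\ref{prop:ae}}\label{sec:proof1}
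\subsection{Set-up}
We use the area formula in the following form. Let $f:\R^k\to\R$ be convex, and let $E$ be a Borel set of regular points at which $\nabla^2f\succ0$. The map $\nabla f$ is injective on $E$, because equal gradients at two points would make $f$ affine between them. For measurable $g\ge0$,
\begin{equation}\label{area}
\int_Eg(\nabla f(a))\det\nabla^2f(a)\,da=\int_{\nabla f(E)}g(x)\,dx.
\end{equation}
This holds because $E$ is a countable union of measurable sets on which $\nabla f$ is Lipschitz; see~\cite[3.1.8 and 3.2.5]{Federer}. In particular, $\nabla f(E)$ is measurable, and the preimage in $E$ of a null set is null.

For a mean $m$, define the excess cost
\[
B(u)=\tfrac12\bigl(\|u-m\|^2-\ell^2\bigr)=\Psi(m)-m\cdot u+\tfrac12\|u\|^2.
\]
Then
\begin{equation}\label{pB}
\frac p\pf=\la\ell\Bigl(\frac\la{2\pi}\Bigr)^{d/2}\int_De^{-\la B(u)}\,du.
\end{equation}

\subsection{High-probability stability}
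\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $m'$ be regular for $\Psi$, with instanton $u^*$, and put $m=T(m'):=(1-\theta)m'+\theta u^*$. For $u\in D$,
\[
\|u-m\|^2-\|u^*-m\|^2=\theta\|u-u^*\|^2+(1-\theta)\bigl(\|u-m'\|^2-\|u^*-m'\|^2\bigr)\ge\theta\|u-u^*\|^2.
\]
So $T(m')$ is $\theta$-stable.

Write $k=d+1$. The map $T$ is the gradient of the convex function $\frac{1-\theta}2\|\cdot\|^2+\theta\Psi$, whose Hessian has determinant at least $(1-\theta)^k$. Let $g$ be the density of the random mean. By~\eqref{area} and Jensen's inequality,
\begin{align*}
\Pp(m\text{ is }\theta\text{-stable})&\ge(1-\theta)^k\,\E\frac{g(T(m))}{g(m)}\\
&\ge(1-\theta)^k\exp\Bigl\{-\frac{2\theta\,\E[(m-m_0)\cdot(u^*-m)]+\theta^2\E\ell^2}{2\sigma^2}\Bigr\}.
\end{align*}
Put $b=\sqrt{k\,\E\ell^2}/\sigma$. Since $\ell$ is $1$-Lipschitz, $b\le k+\sqrt k\,\ell(m_0)/\sigma$. By Cauchy--Schwarz, the exponent is at least $-\theta b-(\theta b)^2/(2k)$. If $\theta b\le1$, the probability of instability is therefore at most $\theta(k+2b)$. If $\theta b>1$, this bound is trivial.
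\end{proof}

\subsection{Upper bound at every regular mean}
\begin{lemma}[Quadratic barrier]\label{lem:barrier}
Let $m$ be a regular mean. For each $\varepsilon>0$ there is $r>0$ such that
\begin{equation}\label{barrier}
2B(u)\ge(u-u^*)^\top(J+\varepsilon I)^{-1}(u-u^*)\qquad\text{for }u\in D,\ \|u-u^*\|\le r.
\end{equation}
For each $r>0$ there is $c>0$ such that $\pi(D\cap\{\|u-u^*\|>r\})=O(e^{-c\la}\pf)$.
\end{lemma}

\begin{proof}
For $u\in D$ and any vector $k$, \eqref{Psi} gives $B(u)\ge k\cdot u+\Psi(m)-\Psi(m+k)$. For small $k$, regularity then gives
\[
B(u)\ge k\cdot(u-u^*)-\tfrac12k^\top(J+\varepsilon I)k.
\]
Take $k=(J+\varepsilon I)^{-1}(u-u^*)$ to get~\eqref{barrier}.

Since $D$ is closed and the instanton is unique, $B\ge\gamma$ on $D\cap\{\|u-u^*\|\ge r\}$ for some $\gamma>0$. The probability of this set is at most $\Pp(\chi^2_{d+1}\ge\la(\ell^2+2\gamma))$, which proves the second claim.
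\end{proof}

In the coordinates $u=u^*+Qv+sn$ we have $B=\ell s+\frac12(\|v\|^2+s^2)$. Take $r<\ell$ in the lemma. In the ball of radius $r$ we have $\partial_sB\ge\ell-r$, and on the part of $D$ in this ball we have $2B\ge v^\top(A+\varepsilon I)^{-1}v$. Changing variables from $s$ to $B$ in~\eqref{pB} gives
\[
\limsup_{\la\to\infty}\frac p\pf\le\frac\ell{\ell-r}\sqrt{\det(A+\varepsilon I)}.
\]
Letting $r\to0$ and then $\varepsilon\to0$ proves the upper bound in~\eqref{ae-sorm}. It also proves~\eqref{ae-sorm} when $\det A=0$.

\subsection{Lower bound at almost every mean}
The idea is that the instantons of nearby means lie close to the paraboloid and cover almost all of it near $u^*$. The inward segments attached to them then supply the required mass.

Let $\Omega$ be the Borel set of regular means with $\det A>0$. Fix a unit vector $e$ and write points as $(x,t)\in e^\perp\times\R$. Fix also a height $z$ and put $\psi(a)=\Psi(a,z)$. Suppose $m=(a,z)\in\Omega$ and $e\cdot n\ne0$. Then $a$ is regular for $\psi$, and $\nabla\psi(a)$ is the projection of $u^*$ on $e^\perp$. The Hessian $K=\nabla^2\psi(a)$ is the compression of $J$ to $e^\perp$, so
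\begin{equation}\label{detK}
\det K=(e\cdot n)^2\det A>0.
\end{equation}

\paragraph{Removing the exceptional set.}
We may take $Z$ to be Borel. Its projection on $e^\perp$ is null. By~\eqref{area} and Fubini's theorem, the means in $\Omega$ with $u^*\in Z$ and $e\cdot n\ne0$ form a null set. Letting $e$ run over a basis, we see that $u^*\notin Z$ for almost every $m\in\Omega$. By Assumption~\ref{ass:seg}, almost all of $\Omega$ is therefore covered by the countably many Borel sets
\[
\Omega_{e,j}=\{m\in\Omega:\ e\cdot n>0,\ u^*+[0,1/j]e\subseteq D\},\qquad e\in\mathcal E,\ j\ge1.
\]
The set of means at which the lower bound fails is Borel. So it suffices to prove the bound for almost every point of each slice $E=\{a:(a,z)\in\Omega_{e,j}\}$.

\paragraph{Instantons of nearby means.}
Let $X=\nabla\psi(E)$. Almost every point of $X$ is a density point of $X$. By~\eqref{area}, $x_0=\nabla\psi(a)$ is such a point for almost every $a\in E$. Fix such an $a$ and put $m=(a,z)$.

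For $x\in X$, let $a'\in E$ be its preimage and let $(x,t(x))$ be the instanton of $(a',z)$. Convexity and $K\succ0$ give $c>0$ such that, for all small $r$ and all $\|a'-a\|\ge r$,
\[
\|x-x_0\|\ge\frac{\psi(a')-\psi(a)-x_0\cdot(a'-a)}{\|a'-a\|}\ge cr.
\]
Hence $a'\to a$ as $x\to x_0$. Regularity then gives
\[
a'-a=K^{-1}(x-x_0)+o(\|x-x_0\|),\qquad t(x)-z\to\ell\,e\cdot n.
\]
The point $(x,t(x))$ attains the supremum defining $\Psi(a',z)$. Therefore
\begin{align*}
B(x,t(x))&=\psi(a)-\psi(a')+(a'-a)\cdot x\\
&=\tfrac12(x-x_0)^\top K^{-1}(x-x_0)+o(\|x-x_0\|^2).
\end{align*}
Along the inward segment we have
\[
B(x,t(x)+\eta)=B(x,t(x))+(t(x)-z)\eta+\eta^2/2.
\]

\paragraph{Integrating over the segments.}
The event contains $(x,t(x)+\eta)$ for all $x\in X$ and $0\le\eta\le1/j$. Restrict the integral in~\eqref{pB} to these points, and rescale $x-x_0$ by $\sqrt\la$ and $\eta$ by $\la$. Since $x_0$ is a density point, the rescaled indicator of $X$ tends to one locally in measure. Fatou's lemma and~\eqref{detK} give
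\[
\liminf_{\la\to\infty}\frac p\pf\ge\frac{\sqrt{\det K}}{e\cdot n}=\sqrt{\det A}.
\]
This completes the proof of~\eqref{ae-sorm}.

\subsection{Relative MSE of the localized estimator}
Let $m$ satisfy~\eqref{ae-sorm} with $\det A>0$, so that $R\to1$. Write $q(v)=v^\top Hv$. Then $2B=2\ell y+q(v)+s^2$.

Given $\varepsilon\in(0,1)$, choose $\varepsilon'\in(0,1]$ with $(A+\varepsilon'I)^{-1}\succeq(1-\varepsilon)H$. Lemma~\ref{lem:barrier}, applied with $\varepsilon'$, gives $2B\ge(1-\varepsilon)q(v)+s^2$ on $D$ near $u^*$. Thus there is $r_\varepsilon>0$ such that
\begin{equation}\label{cap}
\ell y\ge-\tfrac\varepsilon2q(v)\qquad\text{for }u\in D,\ \|u-u^*\|\le r_\varepsilon.
\end{equation}
Take $\kappa=r_{1/4}$. A draw leaves the ball of radius $\kappa$ only if $\|v\|$ or $Y$ exceeds a fixed positive constant. A union bound gives~\eqref{ae-loc}.

\paragraph{The lower component.}
Let $D_-$ be the part of $D$ with $y<0$ and $\|u-u^*\|\le\kappa$. On $D_-$ we have $0\le\ell Y\le q(v)/8$, and hence $|s|\le C\|v\|^2$. So for each $\varepsilon<1/4$ there is $b_\varepsilon>0$ such that~\eqref{cap} applies to all points of $D_-$ with $q(v)\le b_\varepsilon$. Under the proposal, $\la q(v)$ has law $\chi_d^2$. Integrating over $Y$ first gives
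\[
\zeta:=\E_{\hat\pi_-}\bigl[\1_{D_-}e^{4\la\ell Y}\bigr]\le\tfrac13\E\bigl[e^{3\varepsilon\chi_d^2/2}-1\bigr]+\tfrac13\E\bigl[e^{3\chi_d^2/8}\1\{\chi_d^2>\la b_\varepsilon\}\bigr].
\]
Let $\la\to\infty$ and then $\varepsilon\to0$. Since $3/8<1/2$, we obtain $\zeta\to0$.

\paragraph{Completing the proof.}
The set $D_-$ contributes at most $\zeta$ to $\beta$. By Lemma~\ref{lem:barrier}, the remaining contribution is $\beta_{\rm out}=O(e^{-c\la})$. Hence $\beta\to0$ and $\alpha=R-\beta\to1$. By~\eqref{factor},
\[
\|\pi\1_D/\ps-\hat\pi_+\|_{L^1}=1-\alpha+\beta\to0,
\]
which gives the total variation claim.

Let $W_\loc$ be a localized weight. Its mean is $R-\beta_{\rm out}$, and
\[
\frac{\alpha^2}w\le\E W_\loc^2\le\frac\alpha w+\frac\zeta{1-w}.
\]
So $\operatorname{Var}(W_\loc)\to w^{-1}-1$. The relative MSE equals $\operatorname{Var}(W_\loc)/(NR^2)+(\beta_{\rm out}/R)^2$, and~\eqref{ae-mse} follows. \qed

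\section{Proof of Propositions~\ref{prop:ms} and~\ref{prop:two}}\label{sec:proof2}
\subsection{A weighted Gaussian inequality}
The following lemma is a form of the integral maximum principle~\cite{Aronson,Grigoryan}. We include a proof in the manner of~\cite{CS}, because we need the constant one and rough weights.

\begin{lemma}\label{lem:imp}
Let $f_0,\omega_0,\omega:\R^d\to[0,\infty)$ be measurable, and put
\[
f(a)=\Bigl(\frac\la{2\pi}\Bigr)^{d/2}\int f_0(x)e^{-\la\|x-a\|^2/2}\,dx.
\]
Suppose that $\omega(a)e^{-\la\|x-a\|^2}\le\omega_0(x)$ for all $a$ and all $x$ with $f_0(x)>0$. Then $\int f^2\omega\le\int f_0^2\omega_0$.
\end{lemma}

\begin{proof}
We may assume that $\omega$ is not identically zero, so that $\omega_0>0$ on $\{f_0>0\}$. On $\{f_0>0\}\times\{\omega>0\}$ define
\[
b(x,a)=\frac12\|x-a\|^2+\frac{\log\omega_0(x)-\log\omega(a)}{2\la}\ge0.
\]
Let $g_0,g\ge0$ be bounded measurable functions that vanish outside bounded subsets of $\{f_0>0\}$ and $\{\omega>0\}$, respectively. Put
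\[
F(z)=\Bigl(\frac z{2\pi}\Bigr)^{d/2}\iint g_0(x)g(a)e^{-zb(x,a)}\,dx\,da,\qquad\operatorname{Re}z\ge0.
\]
Since $b\ge0$, this function is holomorphic in the open half-plane, continuous on its closure, and $O(|z|^{d/2})$.

For $z=i\tau$, the kernel $e^{-i\tau b}$ is $e^{i\tau x\cdot a}$ times a unimodular function of $x$ and a unimodular function of $a$. Plancherel's theorem gives $|F(i\tau)|\le\|g_0\|_2\|g\|_2$. By the Phragm\'en--Lindel\"of principle, the same bound holds for $F(\la)$.

Let $g_0$ increase to $f_0\sqrt{\omega_0}$. By monotone convergence,
\[
\int g\,f\sqrt\omega\le\|f_0\sqrt{\omega_0}\|_2\,\|g\|_2.
\]
Taking the supremum over $g$ proves the lemma.
\end{proof}

\subsection{Mean-square bound}
\begin{proof}[Proof of Proposition~\ref{prop:ms}]
The event lies above the graph of $h$, and $\bar\Phi(z)\le e^{-z^2/2}/(z\sqrt{2\pi})$ for $z>0$. Therefore $p\le f$, where $f$ is as in Lemma~\ref{lem:imp} with
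\[
f_0=\frac{e^{-\la h^2/2}}{h\sqrt{2\pi\la}}\,\1\{h<\infty\}.
\]
Suppose that $g,\tilde g\ge0$ satisfy
\begin{equation}\label{gg}
g(a)\exp\bigl\{-\la\bigl(\|x-a\|^2+h(x)^2-\ell(a)^2\bigr)\bigr\}\le\tilde g(x)\qquad\text{whenever }h(x)<\infty.
\end{equation}
Apply the lemma with $\omega=2\pi\la e^{\la\ell^2}g$ and $\omega_0=2\pi\la e^{\la h^2}\tilde g$. This gives
\begin{equation}\label{master}
2\pi\la\int p^2e^{\la\ell^2}g\,da\le\int_{\{h<\infty\}}\frac{\tilde g}{h^2}\,dx.
\end{equation}
On the other hand, \eqref{sormK} and~\eqref{area} give
\begin{equation}\label{sormint}
2\pi\la\int\ps^2\,e^{\la\ell^2}\,da=\int_G\frac{\det K}{(h^*)^2}\,da=\int_{x^*(G)}\frac{dx}{h^2}.
\end{equation}

\emph{Part (i).} For convex $D$, all means are $1$-stable, and $a\mapsto x^*(a)$ is defined everywhere and is $1$-Lipschitz. The function $(\|x\|^2+h(x)^2)/2$ is convex. At each interior point $x$ of $\{h<\infty\}$ it has a subgradient $a$, and then $x=x^*(a)$.

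A Lipschitz map sends null sets to null sets, and it sends the points where its Jacobian is singular to a null set. Hence $x^*(\R^d\setminus G)$ is null, and $\Gamma_1=x^*(G)$ has full measure in $\{h<\infty\}$. The choice $g=\tilde g=1$ satisfies~\eqref{gg}, because $(x,h(x))\in D$. Comparing~\eqref{master} with~\eqref{sormint} proves~\eqref{global}.

\emph{Part (ii).} Let $\rho$ be the density of $\N(x_0,\sigma^2I_d)$, and take $g(a)=\rho(x^*)(h^*)^2\1_{G_\theta}(a)$. By~\eqref{sormK} and~\eqref{area}, the left side of~\eqref{master} equals $\int_{\Gamma_\theta}R^2\rho$.

For $a\in G_\theta$, stability applied to $u=(x,h(x))$ gives
\[
\|x-a\|^2+h(x)^2-\ell(a)^2\ge\theta\|x-x^*\|^2+\theta(h(x)-h^*)^2.
\]
We absorb the two factors of $g$ separately. Since $h\ge L$,
\[
\Bigl(\frac{h^*}h\Bigr)^2e^{-\theta\la(h-h^*)^2}\le\sup_{\eta\ge0}e^{2\eta/L-\theta\la\eta^2}=e^{1/(\theta\la L^2)}.
\]
Completing the square gives
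\[
\rho(x^*)e^{-\theta\la\|x-x^*\|^2}\le\tilde\rho(x):=(2\pi\sigma^2)^{-d/2}\exp\Bigl\{-\frac{\|x-x_0\|^2}{2\sigma^2+1/(\theta\la)}\Bigr\}.
\]
So~\eqref{gg} holds with $\tilde g=h^2e^{1/(\theta\la L^2)}\tilde\rho$. The integral of $\tilde\rho$ is $(1+1/(2\theta\la\sigma^2))^{d/2}$, and~\eqref{M} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geois}]
We have $\E R\le\sqrt M$ and $R=\alpha+\beta\ge\alpha$. Hence $\E\beta\le\delta$, and
\[
\E(R-1)^2\le M+1-2\E\alpha=(\sqrt M-1)^2+2\delta.
\]
Since $M\ge1$, we also have $\E(1-\alpha)\le\delta$.

Given $x^*$, split $W=W_++W_-$ according to the component drawn. The means of $W_+$ and $W_-$ are $\alpha$ and $\beta$, and
\[
\operatorname{Var}(W_+)\le\alpha/w-\alpha^2\le w^{-1}-1+(1-\alpha).
\]
The sample mean of $W_-$ is nonnegative, so its mean absolute error is at most $2\beta$. Add the two errors, average over $x^*$, and apply Jensen's inequality to the square root.
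\end{proof}

\subsection{Lower bound by transport along normals}
We follow the segments from the instantons to their means and track the average logarithm of the SORM ratio. The calculation is a form of the Fisher information bound in~\cite{CRLVP,CT}.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The function $U$ is convex, so $T_\tau(x)=x+\tau\nabla U(x)$ is a $C^2$ diffeomorphism of $\R^d$ with $\nabla T_\tau\succeq I_d$. The mean with instanton $(x,h(x))$ is $(T_1(x),0)$. At this mean,
\[
\ell^2=2U(x)+\|\nabla U(x)\|^2,\qquad \det K=1/\Delta_1(x).
\]
Let $f_\tau$ solve $\partial_\tau f=\frac1{2\la}\dv\nabla f$ with bounded initial value $f_0=\bar\Phi(\sqrt\la\,h)$. Then $f_1(a)$ is the probability $p$ for the mean $(a,0)$.

Fix a smooth, compactly supported $\chi$ with $\int\chi^2=1$, and define
\[
F(\tau)=\int\chi^2\Bigl[\log f_\tau(T_\tau x)+\la U+\frac{\la\tau}2\|\nabla U\|^2+\frac12\log\Delta_\tau+\log\bigl(h\sqrt{2\pi\la}\bigr)\Bigr]dx.
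\]
This function is continuous on $[0,1]$ and differentiable on $(0,1]$. By~\eqref{sormK}, $F(1)=\int\chi^2\log R$. The inequality $\bar\Phi(z)\ge e^{-z^2/2}/(z\sqrt{2\pi}\,(1+z^{-2}))$ gives $F(0)\ge-1/(\la L^2)$.

Let $\rho_\tau$ be the image of the density $\chi^2$ under $T_\tau$. It is $C^1$ with compact support, and $\rho_\tau\circ T_\tau=\chi^2/\Delta_\tau$. Put
\[
b_\tau=\nabla U\circ T_\tau^{-1},\qquad \xi_\tau=\nabla\log f_\tau+\la b_\tau.
\]
We have $(\dv b_\tau)\circ T_\tau=\partial_\tau\log\Delta_\tau$. Differentiating $F$ and using the heat equation gives
\begin{align*}
F'(\tau)&=\int\rho_\tau\Bigl[\frac{\dv\nabla\log f_\tau+\|\nabla\log f_\tau\|^2}{2\la}+b_\tau\cdot\nabla\log f_\tau+\frac\la2\|b_\tau\|^2+\frac12\dv b_\tau\Bigr]\\
&=\frac1{2\la}\int\rho_\tau\bigl(\dv\xi_\tau+\|\xi_\tau\|^2\bigr)\ \ge\ -\frac1{8\la}\int_{\{\rho_\tau>0\}}\frac{\|\nabla\rho_\tau\|^2}{\rho_\tau}.
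\end{align*}
The last step integrates by parts and completes the square. Since $\nabla T_\tau\succeq I_d$, the last integral is at most
\[
\int\|2\nabla\chi-\chi\nabla\log\Delta_\tau\|^2\le8\int\|\nabla\chi\|^2+2\int\chi^2\|\nabla\log\Delta_\tau\|^2.
\]

Now let $\rho$ be the density of $x^*$. Take $\chi$ proportional to $\sqrt\rho$ times smooth cutoffs that increase to one and whose gradients tend to zero uniformly. Then $4\int\|\nabla\chi\|^2\to d/\sigma^2$. Jensen's inequality gives $\log\int\chi^2R\ge F(1)$, and in the limit
\[
\log\E R\ge-\frac1{\la L^2}-\frac1{4\la}\Bigl(\frac d{\sigma^2}+\mathcal J\Bigr)\ge-\epsilon.
\]
Proposition~\ref{prop:ms} gives $\E R^2\le e^\epsilon$. For $\epsilon\le1$ we conclude that
\[
\E(R-1)^2\le e^\epsilon+1-2e^{-\epsilon}\le4\epsilon.\qedhere
\]
\end{proof}

\section{Conclusion and discussions}\label{sec:end}
Once curvature is read from the instanton map, smoothness and no return become properties of a typical mean. For events with inward segments, and away from degenerate instantons, SORM and GeoIS keep their fixed-dimensional asymptotic guarantees at almost every mean. For convex events, SORM also dominates the true probability in a weighted mean square over a hyperplane of means, at every rarity level and in every dimension.

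These results say nothing about any one prescribed mean. The averages in~\eqref{M} and Proposition~\ref{prop:two} use a Gaussian law for the instanton, which gives no weight to corners and differs from the Gaussian law for the mean in Proposition~\ref{prop:stable}. We leave open the design of a GeoIS proposal for the case $\det A=0$. We also leave open whether GeoIS, with curvature measured at the sampling scale, admits a non-asymptotic guarantee for rough events that improves indefinitely with $N$.

\appendix
\section{Verification of the geometric assumption}\label{app:verify}
Suppose that at $\mathcal H^d$-almost every boundary point, $D$ contains a truncated open cone with vertex at that point. Let $u^*$ be such a point and an instanton of $m\notin D$. The event avoids the open ball of radius $\ell$ about $m$, so every direction $e$ of the cone satisfies $e\cdot n\ge0$. These directions form an open set, so $e\cdot n>0$ for all of them. Assumption~\ref{ass:seg} then holds with $\mathcal E$ any countable dense set of unit vectors.

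The cone condition holds at every boundary point of a Lipschitz domain, a convex set with nonempty interior, an increasing set, or a closed set that is a union of balls.

Next let $F$ be locally Lipschitz, and let $S$ be the set where $F$ is not differentiable or $\nabla F=0$. By Rademacher's theorem and the coarea formula~\cite[3.2.11]{Federer},
\[
\int_\R\mathcal H^d\bigl(S\cap\{F=z\}\bigr)\,dz=\int_S\|\nabla F\|=0.
\]
At each point of $\{F=z\}\setminus S$, the event $\{F\ge z\}$ contains a truncated cone around $\nabla F$. So the cone condition holds for almost every $z$.

\section{Details for the examples}
\subsection{Portfolio example}\label{app:portfolio}
\begin{proof}[Proof of Proposition~\ref{prop:portfolio}]
Put $k=d+1$ and $c=|\log z|$. Write $u_i=x_i-t/\sqrt k$ with $\sum_ix_i=0$. Then $D$ is the epigraph of the smooth convex function
\[
h=\sqrt k\,(c+\Lambda),\qquad \Lambda(x)=\log\Bigl(k^{-1}\sum_ie^{x_i}\Bigr)\ge0,
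\]
and we may take $L=c\sqrt k$.

Let $q_i=e^{x_i}/\sum_je^{x_j}$, and let $v_i=e_i-q$, where $e_i$ is the $i$th coordinate vector. Work on the hyperplane $\sum_ix_i=0$. There the gradient $g=\nabla\Lambda$ is the projection of $q$, and
\[
\Sigma:=\nabla^2\Lambda=\sum_iq_iv_iv_i^\top\preceq I,\qquad \partial_y\Sigma=\sum_iq_i(v_i\cdot y)v_iv_i^\top,\qquad \nabla^2U=k(c+\Lambda)\Sigma+kgg^\top.
\]
Put $S=(I+\tau\nabla^2U)^{-1}$. For a unit vector $y$,
\[
\partial_y\log\Delta_\tau=\tau k(g\cdot y)\tr(S\Sigma)+\sum_is_i\,(v_i\cdot y)+2\tau k\,g^\top S\Sigma y,
\]
where $s_i=\tau k(c+\Lambda)q_i\,v_i^\top Sv_i$.

Both $\tau k(c+\Lambda)\Sigma$ and $\tau kgg^\top$ are dominated by $S^{-1}$. It follows that
\[
\tau k\tr(S\Sigma)\le d/c,\qquad 0\le s_i\le1,\qquad \tau k\,g^\top Sg\le1,\qquad \tau k\,\Sigma S\Sigma\preceq I/c.
\]
The three terms above are therefore at most $k\|q\|/c$, $\sqrt k+k\|q\|$ and $2/\sqrt c$ in absolute value. Since $\|q\|\ge k^{-1/2}$,
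\[
\|\nabla\log\Delta_\tau\|\le(2+1/c)\,k\|q\|+2/\sqrt c.
\]
Finally, $\Lambda\ge0$ gives $q_i\le e^{x_i}/k$, and each coordinate of $x^*$ is a centered Gaussian with variance at most $\sigma^2$. So $\E\|q\|^2\le e^{2\sigma^2}/k$, and
\[
\mathcal J\le2(2+1/c)^2e^{2\sigma^2}k+8/c.
\]
Proposition~\ref{prop:two} now gives the claim.
\end{proof}

\subsection{Sharpness}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By scaling, we may take $\sigma=1$. Let $f\ge0$ be convex with Lipschitz gradient, and consider $h=L+f/L$. Then $U=L^2/2+f+f^2/(2L^2)$. Put $V=\|x\|^2/2+f$. As $L\to\infty$, dominated convergence shows that, for almost every $x$, the ratio $R(x)$ tends to
\[
R_\infty(x)=\sqrt{\det\nabla^2V(x)}\,\Bigl(\frac\la{2\pi}\Bigr)^{d/2}\int e^{-\la[V(x')-V(x)-\nabla V(x)\cdot(x'-x)]}\,dx'.
\]
By Fatou's lemma, it suffices to bound the moments of $R_\infty$ from below.

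(i) Let $f(0)=f'(0)=0$ and $f''=b\,\1_P$, where $b>1$ and $P$ is a periodic union of intervals with density $1/b$. As the period tends to zero, the bracket in the exponent tends to $(x'-x)^2$, uniformly in $x$ for bounded $x'-x$. The bracket is always at least $(x'-x)^2/2$. So $R_\infty$ tends to $\sqrt{(1+b)/2}$ on $P$ and to $1/\sqrt2$ off $P$, while $\Pp(x^*\in P)\to1/b$. Thus
\[
\sup\E R^q\ge b^{-1}\bigl((1+b)/2\bigr)^{q/2},
\]
which is unbounded in $b$ when $q>2$. Note that $\E R_\infty^2\to1$ for every $b$.

(ii) Let $f(x)=\sum_if_1(x_i)$, where $f_1(0)=f_1'(0)=0$ and $f_1''(x)=\eta(1+\cos x)$. Then $R_\infty(x)=\prod_iR_1(x_i)$. With $V_1=x^2/2+f_1$, the one-dimensional Laplace expansion gives, uniformly in $x$,
\[
R_1=1+\frac1\la\Bigl(\frac{5(V_1''')^2}{24(V_1'')^3}-\frac{V_1''''}{8(V_1'')^2}\Bigr)+O(\la^{-2}).
\]
The standard Gaussian mean of the coefficient of $1/\la$ is $\eta e^{-1/2}/8+O(\eta^2)$. Fix $\eta>0$ small enough that this is positive. Then $\E R_1\ge e^{c/\la}$ for all large $\la$, and $\E R_\infty^2\ge(\E R_1)^{2d}\ge e^{2cd/\la}$.
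\end{proof}

\end{document}
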